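# Detecting Causal Relations When No Effect Is Exactly Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that detect causal relations in the presence of latent variables attribute vanishing partial correlations to missing edges. The standard objection is that no edge is ever missing, because everything is at least slightly confounded. I determine when such inferences survive this objection in linear Gaussian models. Suppose that direct effects and error covariances are never zero, but are smaller than $t$ with probabilities of order $t^\alpha$ and $t^\beta$ respectively. There is a sharp transition at $\alpha+\beta=1$. Above it, no amount of data makes a causal conclusion reliable. Below it, a causal effect can be reliably detected and measured without background knowledge, provided enough variables are measured. I also find the exact threshold for regression: when at least two coefficients on earlier variables nearly vanish, the coefficients reliably measure direct effects if and only if the fraction that nearly vanish is at least $\beta/(1-\alpha)$.

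## 1 Introduction

Spirtes (1991) gave conditions under which conditional independence relations show that X causes Y, or that it does not, whatever latent variables may be acting. The FCI algorithm extends these conditions (Spirtes, Glymour and Scheines 1993, Zhang 2008). Such inferences assume faithfulness: a partial correlation vanishes because edges are absent, and not because effects cancel. The usual defense is that cancellation has probability zero. This gives no comfort to someone who thinks that the absence of an edge also has probability zero.

Robins and Wasserman (1999) pressed this objection. They showed that the inferences fail when the prior probability of no confounding is sufficiently small relative to the sample size. Glymour, Spirtes and Richardson (1999) disputed their priors. Later work showed that there is no uniform guarantee (Robins et al. 2003), that one can be restored by assuming near cancellations away (Zhang and Spirtes 2003), and that this assumption is restrictive (Uhler et al. 2013). The closest work to mine is that of Bucur, Claassen and Heskes (2017). They replace faithfulness by a prior that mixes weak and strong effects, and compute the limiting posterior numerically in a small linear model. These results leave the original question open. If nothing is exactly zero, how common must weak effects be for causal inference to work?

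Two variables suggest an answer. Their covariance can be smaller than $\delta$ because the effect and the confounding are both that small, which has probability about $\delta^{\alpha+\beta}$. It can also be that small because they cancel, which has probability about $\delta$. With more variables, the rival explanations involve many causal orders and nonlinear cancellations among parameters of many different sizes. I will show that the boundary nevertheless remains $\alpha+\beta=1$.

Theorem 1 shows that every method fails above this boundary. Theorem 2 gives a necessary and sufficient condition for a regression to be causal. Theorem 3 shows that everywhere below the boundary, an instance of Spirtes's criterion detects a causal effect. Theorem 4 treats arbitrary independence patterns, and derives an approximate form of faithfulness without assuming that any edge is absent. Section 3 shows that the condition for this cannot be dropped. The Appendix contains the proofs.

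## 2 Results

A **model** $\theta$ on $n$ measured variables consists of a causal order and equations

$$V_j=\sum_{i\text{ before }j} b_{ji}V_i+\varepsilon_j ,$$

where the errors are Gaussian with covariance matrix $\Omega=(\omega_{ij})$. Latent variables act through the **error covariances** $\omega_{ij}$, $i\ne j$. There are $N=n(n-1)/2$ direct effects $b_{ji}$ and $N$ error covariances. The measured variables have covariance matrix $\Sigma=(I-B)^{-1}\Omega(I-B)^{-T}$, and the total effects are the entries of $(I-B)^{-1}$. The **graph** of $\theta$ has a directed edge for each nonzero direct effect and a bidirected edge for each nonzero error covariance.

Fix $L>2$. I consider models in which $|b_{ji}|\le L$ and the eigenvalues of $\Omega$ lie in $[1/L,L]$. The model is random. Its distribution may be read as a prior, or as describing a population of systems that might be studied. The order may have any distribution, and an order is **possible** if it has positive probability. The following condition is assumed throughout.

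**Weak Effects Condition:** There are $\alpha,\beta\in(0,1]$ such that, given any possible order, the parameters have a density that lies between two positive constant multiples of

$$\prod |b_{ji}|^{\alpha-1}\prod_{i<j}|\omega_{ij}|^{\beta-1}.$$

Thus with probability one every variable affects every later variable, and every pair is confounded. An exponent of 1 corresponds to an ordinary bounded density. Smaller exponents describe effects spread over many orders of magnitude, as in the normal-gamma priors of Griffin and Brown (2010).

**Theorem 1:** Suppose $\alpha+\beta>1$. There are positive constants $C_1,C_2,\kappa$ such that for every $\Sigma$ with eigenvalues in $[2/L,L/2]$, every possible order $\pi$, and every measurable set $\mathcal A$ of coefficient matrices for $\pi$,

$$C_1\operatorname{vol}\big(\mathcal A\cap\{\|B\|\le 1/4\}\big)\ \le\ \Pr(\pi,\ B\in\mathcal A\mid\Sigma)\ \le\ C_2\operatorname{vol}(\mathcal A)^\kappa .$$

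Here $\|B\|$ is the operator norm. The restriction on $\Sigma$ prevents the bound $L$ from supplying causal information.

So even when $\Sigma$ is known exactly, the hypothesis that all effects are below a given size keeps a probability bounded away from zero. The same is true of the hypothesis that X has an appreciable effect on Y, if X can precede Y. It is familiar that the posterior of an unidentified parameter stays diffuse at typical values of the identified ones (Gustafson 2005). Theorem 1 is uniform in $\Sigma$, so it covers the exceptional matrices on which causal discovery relies. The proof needs only the upper bound in the Weak Effects Condition and a positive constant lower bound. It therefore also covers truncated Gaussian, Laplace and horseshoe priors.

To state the positive results I need some definitions. The independence relations that a DAG with latent variables entails among its measured variables are those of a maximal ancestral graph. If that graph has $m$ edges, the positive definite matrices satisfying these relations form a smooth submanifold $\mathcal M$ of dimension $n+m$ (Richardson and Spirtes 2002, Section 8). I call $\mathcal M$ an **independence pattern**. Its codimension is $c=N-m$.

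A **reference graph** $H$ is a mixed graph, consistent with a possible order, all of whose covariance matrices lie in $\mathcal M$. A pair of variables may be joined in $H$ by edges of both kinds. A **reference model** $\theta_0$ is a model in the interior of the parameter space for that order, whose graph is contained in $H$, and whose covariance matrix satisfies no independence relations beyond those of $\mathcal M$. A **window** $\mathcal V$ is a compact neighborhood of $\Sigma(\theta_0)$ in $\mathcal M$, none of whose members satisfies further independence relations.

Fix a window, and let $E_\delta$ be the event that $\Sigma$ is within distance $\delta$ of $\mathcal V$. This is the event that the pattern holds to tolerance $\delta$. A conclusion is **reliable** if its probability given $E_\delta$ tends to 1 as $\delta\to0$.

The results also hold with the sample covariance matrix in the definition of $E_\delta$, for sample size $M$ and $\delta=M^{-1/2}\log M$. That event lies between $E_{\delta/2}$ and $E_{2\delta}$, apart from a probability smaller than every power of $\delta$. The estimates in the Appendix then change only by constant factors.

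Suppose first that Y is known to come after a set **W** of $p$ variables. Let $r_a$ be the coefficient of $a$ in the regression of Y on **W**. Consider the pattern in which $r_i=0$ for each $i$ in a set $\mathbf Z\subseteq\mathbf W$ of $k\ge1$ variables. Take a reference model in which Y is unconfounded and has no parent in **Z**. The rules of Cooper (1997) and of Entner, Hoyer and Spirtes (2013) use patterns of this kind.

**Theorem 2:** Let Y be last in every possible order. If $k=1<p$, suppose also that in every possible order the member of **Z** precedes another member of **W**.

(a) If $k/p\ge\beta/(1-\alpha)$, then for every $\eta>0$ it is reliable that $|r_a-b_{Ya}|\le\eta$ and $|\omega_{aY}|\le\eta$ for all $a$ in **W**.

(b) If $k/p<\beta/(1-\alpha)$, then there are $C,\kappa>0$ such that for every $a$ in **W** and every $\eta>0$,

$$\limsup_{\delta\to0}\ \Pr\big(|r_a-b_{Ya}|\le\eta\mid E_\delta\big)\le C\eta^\kappa .$$

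When $\alpha=1$ the threshold is read as infinite.

In the limit, then, either every coefficient is right or every coefficient is wrong. If $\alpha=\beta=1/3$, the regression is causal exactly when at least half of its coefficients vanish. The case $k=p=1$ says that a vanishing correlation reliably indicates a vanishing effect if and only if $\alpha+\beta\le1$. So the hypothesis of Theorem 1 cannot be weakened.

The next result needs no knowledge of the order. Consider the independence pattern of the graph in Figure 1, with a reference model that has this graph. There is an arrowhead into X, and the edge from X to Y lies in no triangle. This is therefore an instance of Theorem 3 of Spirtes (1991). For $k=2$ it is the Y structure studied by Mani, Spirtes and Cooper (2006).

```
Z1 ---\
 :     +--> X ---> Y
Zk ---/
```

**Figure 1**

**Theorem 3:** Suppose that $k\ge3$ and $k(1-\alpha-\beta)>\beta$, or that $k=2$ and $1-\alpha-\beta>\beta$. Then for every $\eta>0$ it is reliable that the total effect of X on Y is within $\eta$ of $\sigma_{XY}/\sigma_{XX}$.

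On the window, $\sigma_{XY}/\sigma_{XX}$ is bounded away from zero. Hence whenever $\alpha+\beta<1$, measuring enough variables can establish that X causes Y, and by how much.

Now let the pattern be arbitrary. If the reference graph has $m_1$ directed and $m_2$ bidirected edges, put

$$D=\alpha(m-m_1)+\beta(m-m_2).$$

When the maximal ancestral graph is itself the reference graph, $D\le m\max(\alpha,\beta)$. A **faithful explanation** is a model whose covariance matrix is in $\mathcal V$ and whose graph entails all of the independence relations of the pattern.

**Theorem 4:** Suppose $\alpha+\beta<1$, and let $\eta>0$.

(a) It is reliable that at most $m+D/(1-\alpha-\beta)$ direct effects, and at most that many error covariances, exceed $\eta$ in absolute value.

(b) If $1-\alpha-\beta>2D$, it is reliable that the true model is within $\eta$ of a faithful explanation.

When the pattern is that of a DAG and that DAG is the reference graph, the bound in (a) is $m(1-\alpha)/(1-\alpha-\beta)$, whatever the number of variables. Below the transition, a sparse pattern shows that the system is nearly sparse. Above it, Theorem 1 shows that none of the $N$ direct effects concentrates at zero.

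**Corollary 1:** Suppose $1-\alpha-\beta>2D$, and consider the DAGs with latent variables that entail exactly the independence relations of the pattern. If all of them contain a directed path from X to Y, then for some $\eta>0$ it is reliable that the true model has such a path with every coefficient exceeding $\eta$ in absolute value. If none does, then for every $\eta>0$ it is reliable that the total effect of X on Y is at most $\eta$ in absolute value.

Under this condition, every conclusion about causes and non-causes that faithfulness licenses, including those of FCI, holds in a population with no missing edges.

## 3 Can the Condition in Theorem 4 Be Dropped?

One might hope that some fixed small exponents would justify faithfulness for all patterns. No exponents do.

Take the pattern of Theorem 2 with $\mathbf Z=\{z\}$, so that $m=N-1$. Let $H$ contain every directed edge of the order except $z\to Y$, and every bidirected edge within **W**. Then $m_1=m$ and $m_2=N-p$, so $D=(p-1)\beta$.

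Every faithful explanation has $b_{Yz}=0$, and $r_z$ tends to zero on $E_\delta$. But if $1-\alpha-\beta<D$, then Theorem 2(b) applies, and $b_{Yz}$ does not concentrate at zero. Thus the factor 2 in Theorem 4(b) cannot be replaced by any number below 1. For all $\alpha$ and $\beta$, a single near-vanishing partial correlation is best explained by cancellation once its conditioning set is large enough.

I have not determined the best factor between 1 and 2. Nor have I determined whether some pattern can reveal a nonzero effect when $\alpha+\beta$ is exactly 1. The results are limits for a fixed number of variables, and the constants depend on that number.

## 4 Appendix

I write $\lesssim$ for an inequality up to a constant factor that does not depend on $\delta$. There are finitely many orders, so upper bounds can be proved one order at a time. Lemmas 1 and 5 use the device, familiar from rank one Brascamp–Lieb inequalities (Barthe 1998), of applying Hölder's inequality over linearly independent sets. Lin et al. (2014) studied volumes of neighborhoods of single partial correlation constraints, for smooth densities and without latent variables.

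**Lemma 1:** Let $x_1,\dots,x_u$ range over bounded intervals, and let $e_1,\dots,e_u\in(0,1]$. Let $\mu$ be a probability distribution on subsets $J$ of the coordinates, and put $\gamma_l=\mu\{J:l\in J\}$. Suppose $\gamma_l<e_l$ whenever $e_l<1$. For a measurable set $E$, let $v_J(E)$ be the supremum of the volumes of the sections of $E$ obtained by fixing the coordinates outside $J$, with $v_\emptyset=1$. Then, uniformly in $E$,

$$\int_E\prod_l|x_l|^{e_l-1}dx\ \lesssim\ \prod_J v_J(E)^{\mu(J)} .$$

In particular, if $0\le\gamma_l<e_l$ and $\sum\gamma_l\le1$, then uniformly in $y$, in $t>0$ and in nonzero $a_l$,

$$\int_{|\sum a_lx_l-y|\le t}\ \prod_l|x_l|^{e_l-1}dx\ \lesssim\ \prod_l\big(t/|a_l|\big)^{\gamma_l}. \tag{1}$$

**Proof.** Put $g_l=|x_l|^{(e_l-1)/(1-\gamma_l)}$, or $g_l=1$ if $e_l=1$. Each $g_l$ is integrable. The integrand equals $\prod_J(\prod_{l\notin J}g_l)^{\mu(J)}$. By Hölder's inequality the integral is at most $\prod_J(\int_E\prod_{l\notin J}g_l)^{\mu(J)}$. In the factor for $J$, integrate over the coordinates in $J$ first. For (1), give probability $\gamma_l$ to $\{l\}$ and the remainder to the empty set. ∎

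**Lemma 2:** Fix an order, and let the subscript $<j$ denote restriction to the variables before $j$.

(i) For fixed $\Sigma$, the map from $B$ to the error covariances is a bijection with Jacobian determinant $\pm\prod_j\det\Sigma_{<j}$.

(ii) At every model, the derivative of $\Sigma$ with respect to $\Omega$ is invertible. So is its derivative with respect to $B$ and the error variances together.

**Proof.** Let $b_j$ be the vector of direct effects on $V_j$. The covariances of $\varepsilon_j$ with the earlier errors form the vector $(I-B_{<j})(\Sigma_{<j,j}-\Sigma_{<j}b_j)$. This system is block triangular and $\det(I-B_{<j})=1$, which gives (i).

The first part of (ii) is immediate. For the second, a tangent vector that leaves $\Sigma$ and the error covariances fixed leaves $B$ fixed by (i), and hence also $\Omega$. So the derivative is injective, and it maps between spaces of equal dimension. ∎

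**Proof of Theorem 1.** The change of variables from $(B,\Omega)$ to $(B,\Sigma)$ has Jacobian 1. So the conditional density of the order and $B$ is proportional to the original density evaluated at $\Omega=(I-B)\Sigma(I-B)^T$.

If $\|B\|\le1/4$, this $\Omega$ has eigenvalues in $[1/L,L]$. The unnormalized density is therefore bounded below there.

Choose $\alpha'<\alpha$ and $\beta'<\beta$ with $\kappa=\alpha'+\beta'-1>0$. On the set of admissible $B$, the function $\prod|b_{ji}|^{\alpha-1}$ has bounded $L^{1/(1-\alpha')}$ norm. By Lemma 2(i), the function $\prod|\omega_{ij}(B)|^{\beta-1}$ has $L^{1/(1-\beta')}$ norm bounded uniformly in $\Sigma$. Since $(1-\alpha')+(1-\beta')+\kappa=1$, Hölder's inequality bounds the unnormalized mass of $\mathcal A$ by a constant times $\operatorname{vol}(\mathcal A)^\kappa$.

These two bounds also place the normalizing constant between two positive constants, and the theorem follows. ∎

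Now let Y be last, and let $h$ be the vector of coefficients in the regression of $\varepsilon_Y$ on the earlier errors. Then $(\omega_{aY})_a=\Omega_{\mathbf W}h$. Substituting $\varepsilon_{\mathbf W}=(I-B_{\mathbf W})\mathbf W$ gives

$$r_i=b_{Yi}+h_i-\sum_{a\in\mathbf W\text{ after }i}b_{ai}h_a . \tag{2}$$

The next lemma allows exponents to be transferred between the coordinates of $h$.

**Lemma 3:** For distinct $a,l$ in **W** let $0\le\gamma_{al}<\beta$. Suppose that $\sum_l\gamma_{al}<1-\beta$ for each $a$, or that all $\gamma_{al}$ are zero. Put $e_a=\beta+\sum_l\gamma_{al}-\sum_l\gamma_{la}$. Then the density of $(B,h)$ has bounded support, and is at most a constant times

$$\prod|b_{ji}|^{\alpha-1}\prod_a|h_a|^{e_a-1}.$$

**Proof.** Both $h$ and the Jacobian $\det\Omega_{\mathbf W}$ are bounded. So it suffices to bound, for fixed $h$ with nonzero entries, the integral over a box of

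$$\prod_{a<l}|\omega_{al}|^{\beta-1}\prod_a|(\Omega_{\mathbf W}h)_a|^{\beta-1}$$

with respect to $\Omega_{\mathbf W}$. The case $\beta=1$ is trivial, so let $\beta<1$.

Relabel so that $|h_1|\le\dots\le|h_p|$, and put $S_a=\sum_{l>a}\omega_{al}h_l$. Then $(\Omega_{\mathbf W}h)_a$ differs from $S_a$ by at most $pL|h_a|$. The variance $\omega_{aa}$ occurs only in this entry, with coefficient $h_a$. Therefore

$$\int_0^L|(\Omega_{\mathbf W}h)_a|^{\beta-1}d\omega_{aa}\ \lesssim\ (|S_a|+|h_a|)^{\beta-1}.$$

Indeed, if $|S_a|\ge2pL|h_a|$ the integrand is at most $|S_a/2|^{\beta-1}$. In any case the integral is at most a constant times $|h_a|^{\beta-1}$.

The sums $S_a$ involve disjoint sets of error covariances, so the remaining integral is a product. By (1), the set where $|S_a|\le t$ has weight $\lesssim\prod_{l>a}(t/|h_l|)^{\gamma_{al}}$. Sum over $t=2^j|h_a|$ for $j\ge0$. The series converges because $\sum_l\gamma_{al}<1-\beta$, and the factor for $a$ is

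$$\lesssim\ |h_a|^{\beta-1}\prod_{l>a}(|h_a|/|h_l|)^{\gamma_{al}} .$$

For $l<a$ the ratio $|h_a|/|h_l|$ is at least 1, so those factors may be inserted as well. Multiplying over $a$ gives the result. ∎

**Proof of Theorem 2.** Put $\mathbf P=\mathbf W\setminus\mathbf Z$, $d=p-k$, and $s=p\beta/k=\beta+d\beta/k$. The condition in (a) is $\alpha+s\le1$.

*A lower bound.* Near $\theta_0$, the distance from $\Sigma$ to $\mathcal V$ is comparable to $\max_{i\in\mathbf Z}|r_i|$. Let $t$ be a power of $1/2$ between $\delta$ and a small constant. Require every $\omega_{aY}$ to lie in $(t/2,t]$, which has weight of order $t^{p\beta}$. Keep the remaining parameters, other than $b_{Yi}$ for $i\in\mathbf Z$, in a small fixed box around $\theta_0$.

By (2), $E_\delta$ then holds if each such $b_{Yi}$ lies in a certain interval of length of order $\delta$, within $O(t)$ of zero. Each interval has weight $\gtrsim\delta t^{\alpha-1}$. Summing over $t$,

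$$\Pr(E_\delta)\ \gtrsim\ \delta^k\sum_t t^{k(\alpha+s-1)}\ \gtrsim\ \begin{cases}\delta^{k(\alpha+s)}&\alpha+s<1,\\ \delta^k\log(1/\delta)&\alpha+s=1,\\ \delta^k&\alpha+s>1.\end{cases} \tag{3}$$

For upper bounds I use the fact that $|r_i|\lesssim\delta$ on $E_\delta$ for $i\in\mathbf Z$. I apply Lemma 3 and integrate over the pairs $(b_{Yi},h_i)$ one at a time, earliest first. By (2), a condition on a later variable does not involve the current pair. So the bounds for the separate pairs multiply. Any $\gamma_{al}$ not specified below is zero.

*Part (a).* It suffices to show that $\Pr(E_\delta,|h_x|\ge\eta)=o(\Pr(E_\delta))$ for each $x\in\mathbf W$ and $\eta>0$. The conclusions then follow from (2) and $(\omega_{aY})_a=\Omega_{\mathbf W}h$. On this event the factor $|h_x|^{e_x-1}$ is bounded, whatever $e_x$ may be.

Let $\nu>0$ be small, and put $\lambda=\min(1,\alpha+s+\nu/2)$. By (3), a bound of order $\delta^{k\lambda}$ is enough. Note that $s<1$.

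Suppose $k\ge2$. Put $\gamma_{ia}=\beta/k$ for $i\in\mathbf Z$ and $a\in\mathbf P$, and then add $\nu$ to $\gamma_{ax}$ for every $a\ne x$. Lemma 3 applies. Apart from $x$, members of **P** have exponent $\nu$ and members of **Z** have exponent $s+\nu$. By (1), each member of **Z** other than $x$ contributes $O(\delta^\lambda)$. If $x\in\mathbf Z$, integration over $h_x$ contributes $O(\delta)$. Members of **P** contribute constants.

Suppose $\mathbf Z=\{z\}$. If $x=z$, take all $\gamma_{al}$ to be zero. Integration over $h_z$ gives $O(\delta)$.

Otherwise choose $y\in\mathbf P$ after $z$, and choose $0<\nu'<\nu/(2d)$. Put $\gamma_{za}=\beta-\nu'$ for $a\in\mathbf P$. If $y\ne x$, put $\gamma_{yx}=\nu$. Then $e_z=s-d\nu'$, and every member of **P** other than $x$ has a positive exponent. Apply (1) to the three variables $b_{Yz}$, $h_z$ and $b_{yz}$ in (2), giving exponent $\nu$ to the last. Since $\lambda-\nu<\alpha+e_z$, this gives $O(\delta^\lambda|h_y|^{-\nu})$. The extra factor is bounded if $y=x$. If $y\ne x$ it is integrable, because $e_y=\nu+\nu'$.

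*Part (b).* If $\alpha+\beta>1$, take all $\gamma_{al}$ to be zero. Otherwise $d\ge1$, and there is a $\gamma$ with

$$1-\alpha-\beta<d\gamma<\min(1-\beta,\ s-\beta).$$

Put $\gamma_{ia}=\gamma$ for $i\in\mathbf Z$ and $a\in\mathbf P$. In both cases every $e_a$ lies in $(0,1]$, and $\alpha+e_i>1$ for $i\in\mathbf Z$. By (1), each member of **Z** contributes $O(\delta)$.

The further condition $|r_x-b_{Yx}|\le\eta$ confines $h_x$ to an interval of length $2\eta$. If $x\in\mathbf P$, this contributes $O(\eta^\kappa)$ by (1), for small $\kappa>0$. If $x\in\mathbf Z$, apply Lemma 1 with probabilities $\mu_1,\mu_2,\kappa$ on the sets $\{b_{Yx}\}$, $\{h_x\}$ and $\{b_{Yx},h_x\}$. Since $\alpha+e_x>1$, these can sum to 1 with $\kappa>0$, $\mu_1+\kappa<\alpha$ and $\mu_2+\kappa<e_x$. The sections have volumes $O(\delta)$, $O(\delta)$ and $O(\delta\eta)$, so the pair contributes $O(\delta\eta^\kappa)$.

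In either case the total is $O(\delta^k\eta^\kappa)$, uniformly in $\eta$. Divide by (3). ∎

Now let the pattern be arbitrary, and let $\alpha+\beta<1$. Call a model **excluded** if it has a neighborhood $O$ with $\Pr(E_\delta\cap O)=o(\Pr(E_\delta))$.

**Lemma 4:** $\Pr(E_\delta)\gtrsim\delta^{(\alpha+\beta)c+D}$. For every $\eta>0$, it is reliable that the true model is within $\eta$ of a model that is not excluded and has its covariance matrix in $\mathcal V$.

**Proof.** Keep the parameters of $H$ in a small box around $\theta_0$, and make all other parameters smaller than a small multiple of $\delta$. Then $E_\delta$ holds. The exponent of this event is $\alpha(N-m_1)+\beta(N-m_2)=(\alpha+\beta)c+D$.

A model with $\Sigma\notin\mathcal V$ is excluded, because a neighborhood of it misses $E_\delta$ for small $\delta$. The models at distance at least $\eta$ from all non-excluded models form a compact set. Finitely many of the neighborhoods $O$ cover it. ∎

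Fix a model $\theta$ with $\Sigma(\theta)\in\mathcal V$. The **column** of a parameter is the derivative of $\Sigma$ with respect to it at $\theta$, taken modulo the tangent space of $\mathcal M$. Columns lie in a space of dimension $c$. A parameter is **active** if it is a variance or is nonzero at $\theta$.

**Lemma 5:** For a subspace $U$ containing all active columns, let $f=\dim U$, and let $q$ be the number of error covariances whose columns lie outside $U$. Then $q\ge c-f$. If

$$(1-\alpha-\beta)f+\beta\,\big(q-(c-f)\big)>D \tag{4}$$

for every such $U$, then $\theta$ is excluded.

**Proof.** By Lemma 2(ii), the columns of the variances and error covariances span the whole space. So do those of the variances and direct effects. Hence $q\ge c-f$, and at least $c-f$ direct effects have columns outside $U$.

Give weight $e_l=1$ to active parameters, weight $\alpha$ to the other direct effects, and weight $\beta$ to the other error covariances. On a small box $O$ around $\theta$, the density is $\lesssim\prod|\theta_l|^{e_l-1}$. Let $\Lambda$ be the minimum, over all subspaces $U$, of $\dim U$ plus the total weight of the columns outside $U$. Adding an active column to $U$ does not increase this quantity. So the minimum is attained at a $U$ containing all active columns, and by (4),

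$$\Lambda\ \ge\ f+\alpha(c-f)+\beta q\ >\ (\alpha+\beta)c+D .$$

A theorem of Edmonds (1970) states that $\Lambda$ is the maximum of $\sum\gamma_l$ over vectors $\gamma\le e$ in the convex hull of the indicator vectors of linearly independent sets of columns. Shrink a maximizer slightly. This gives a distribution $\mu$ on independent sets $J$ with $\gamma_l<e_l$ for all $l$, and with $\sum_J\mu(J)|J|>(\alpha+\beta)c+D$.

Let $F$ be a smooth map to $\mathbb R^c$ with surjective derivative whose zero set is $\mathcal M$ near $\Sigma(\theta)$. On $E_\delta\cap O$ we have $|F(\Sigma)|\lesssim\delta$. If $J$ is independent and $O$ is small, $F(\Sigma)$ is bi-Lipschitz in the coordinates $J$, uniformly in the others. Hence

$$v_J(E_\delta\cap O)\lesssim\delta^{|J|}. \tag{5}$$

Lemmas 1 and 4 now show that $\theta$ is excluded. ∎

For the pattern of Figure 1, $c=\binom k2+k$. Put $r=\sigma_{XY}/\sigma_{XX}$, $g_i=\sigma_{Z_iX}/\sigma_{XX}$ and $R=Y-rX$. On the window, $r$ and every $g_i$ are nonzero.

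Identify the product of two linear forms $u,v$ in the measured variables with the functional $d\Sigma\mapsto u^T(d\Sigma)v$. The pattern is defined by $\operatorname{Cov}(Z_i,Z_j)=0$ for $i\ne j$, and $\operatorname{Cov}(Z_i,Y\mid X)=0$. The differentials of these constraints are $Z_iZ_j$ and $(Z_i-g_iX)R$. Let $\mathcal N$ be their span, which is the annihilator of the tangent space of $\mathcal M$.

The errors of $\theta$ are linear forms in the measured variables, and they form a basis. Call two distinct errors **linked** if their product is in $\mathcal N$.

**Lemma 6:** If $k\ge3$ and the total effect of X on Y in $\theta$ is not $r$, then at most $\binom k2$ pairs of errors are linked.

**Proof.** Write linear forms in the coordinates $Z_1,\dots,Z_k,X,R$. The generators of $\mathcal N$ give three facts.

1. No member of $\mathcal N$ contains a square. So linked errors involve disjoint sets of coordinates.
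2. X occurs only in the monomial $XR$. So an error involving X can be linked only to a multiple of $R$.
3. $Z_iR\notin\mathcal N$, because $g_i\ne0$.

First I show that some error is linked to nothing. If no error is a multiple of $R$, any error involving X will do. An error that is a multiple of $R$ must be $\varepsilon_Y$ or $\varepsilon_X$. If it is $\varepsilon_Y$, then $Y=rX+\varepsilon_Y$ and the total effect is $r$, contrary to assumption. If it is $\varepsilon_X$, then Y precedes X, so $\varepsilon_Y$ is $R+rX$ plus a combination of the $Z_i$. By facts 1 and 2, $\varepsilon_Y$ is then linked to nothing.

Remove this error, leaving $k+1$. If the graph of unlinked pairs on these is connected, it has at least $k$ edges, and at most $\binom{k+1}2-k=\binom k2$ pairs are linked. Otherwise they split into two nonempty classes with every cross pair linked.

Suppose none of them involves X. Then they form a basis of the span of $Z_1,\dots,Z_k,R$. By fact 1 the classes span complementary coordinate subspaces. By bilinearity some $Z_iR$ is in $\mathcal N$, contradicting fact 3.

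So one of them involves X. By fact 2, the opposite class is a single multiple of $R$, which accounts for $k$ links. Any further link joins two of the at most $k-1$ remaining errors that do not involve X. By fact 3, each of these involves at least two of the $Z_i$. Since $2(k-1)>k$, there cannot be $k-1$ of them with disjoint sets of coordinates. So there are at most $\binom{k-1}2-1$ further links, and at most $\binom k2$ in all. ∎

**Proof of Theorem 3.** Take for $H$ the graph of Figure 1 together with all edges $Z_i\leftrightarrow X$. Its covariance matrices lie in $\mathcal M$, and $D=\beta$. Let $\theta$ have $\Sigma(\theta)\in\mathcal V$ and total effect $\tau\ne r$. By Lemma 4 and uniform continuity, it suffices to show that $\theta$ is excluded. I verify (4).

The derivative of $\Sigma$ with respect to $\omega_{XX}$ is $tt^T$, where $t$ is the vector of total effects of X. The generators of $\mathcal N$ take the values $t_{Z_i}t_{Z_j}$ and $(t_{Z_i}-g_i)(\tau-r)$ on it. These cannot all vanish, so $f\ge1$. This proves (4) when $k=2$, and also whenever $q>c-f$.

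It remains to consider $k\ge3$ and $q=c-f$. Write the members of $\mathcal N$ as quadratic forms in the errors. The value of such a form on the column of $\omega_{ab}$ is its coefficient of $\varepsilon_a\varepsilon_b$. The forms that annihilate $U$ therefore use only the $q$ products whose columns lie outside $U$. They make up a space of dimension $c-f=q$, so each of those products is itself in $\mathcal N$. By Lemma 6, $c-f\le\binom k2$. Hence $f\ge k$, and (4) follows from $k(1-\alpha-\beta)>\beta$. ∎

**Proof of Theorem 4.** (a) Let $\theta$ have $\Sigma(\theta)\in\mathcal V$, and suppose it has $u$ nonzero direct effects, or $u$ nonzero error covariances. By Lemma 2(ii), the derivatives of $\Sigma$ with respect to these and the variances span a space of dimension $n+u$. The tangent space of $\mathcal M$ has dimension $n+m$, so $f\ge u-m$ in Lemma 5. Thus $\theta$ is excluded if $u>m+D/(1-\alpha-\beta)$. Apply Lemma 4.

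(b) Let $\theta$ have $\Sigma(\theta)\in\mathcal V$, and suppose its graph fails to entail an independence relation of the pattern. That failure is witnessed by a minor $\phi$ of $\Sigma$ that vanishes on $\mathcal M$. So $|\phi|\lesssim\delta$ on $E_\delta$.

Let $K$ be the set of active parameters. When the other parameters are zero, $\phi$ is a nonzero polynomial in $K$. So on a small box $O$ around $\theta$, one of its coefficients as a polynomial in $K$ is bounded away from zero.

The polynomial $\phi$ has degree at most two in each parameter. Changing an entry of $\Omega$ makes a linear change of rank at most two in $\Sigma$. Changing a direct effect makes a linear change of rank one in $(I-B)^{-1}$, and the Cauchy–Binet formula then gives the claim.

Fix $0<s<1/2$. For a polynomial $\psi$ of degree at most two in one variable, the integral of $|\psi|^{-s}$ over a bounded interval is $\lesssim|a|^{-s}$ for any nonzero coefficient $a$ of $\psi$. This follows by factoring $\psi$ over the complex numbers and applying the Cauchy–Schwarz inequality. Applying it to one variable at a time shows that the integral of $|\phi|^{-s}$ over the coordinates $K$ is uniformly bounded on $O$. By Markov's inequality, $v_K(E_\delta\cap O)\lesssim\delta^s$.

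By Lemma 2(ii), there is a basis $J_1$ of columns of direct effects and variances, and a basis $J_2$ of columns of error covariances and variances. Apply Lemma 1 with probability $\alpha'<\alpha$ on $J_1$, probability $\beta'<\beta$ on $J_2$, and the remainder on $K$. With (5) this gives

$$\Pr(E_\delta\cap O)\ \lesssim\ \delta^{(\alpha'+\beta')c+(1-\alpha'-\beta')s}.$$

The exponent can be taken arbitrarily close to $(\alpha+\beta)c+(1-\alpha-\beta)/2$, which exceeds $(\alpha+\beta)c+D$. So $\theta$ is excluded, and Lemma 4 completes the proof. ∎

**Proof of Corollary 1.** A mixed graph entails a vanishing partial correlation if and only if the corresponding d-separation holds when each bidirected edge is replaced by a latent common cause (Spirtes et al. 1998). So every faithful explanation yields one of the DAGs in the statement, with the same directed paths among the measured variables.

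The faithful explanations form a compact set, because the graph of a limit is a subgraph of the graphs of all nearby models. In the first case, consider the maximum, over directed paths from X to Y, of the smallest absolute coefficient on the path. It is continuous and positive on this compact set, and so is bounded away from zero on a neighborhood of it. In the second case, the total effect is continuous and vanishes on the set. Apply Theorem 4(b). ∎
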